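# Sharp Computational Limits for Clustering Two Anisotropic Gaussians with Local Dependence, Assuming Planted Clique Conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Gu showed that, in high dimension, the minimax misclustering exponent of an anisotropic Gaussian mixture uses only a projection and a trace of the covariance. We ask whether this loss persists when the noise is locally dependent, so that the covariance can be learned. We consider $n$ samples from two components $\mathcal N(\pm\theta,\Sigma)$ in dimension $n^\gamma$, $\gamma>1$. The matrix $\Sigma$ is well conditioned and has unknown blocks of size at most $n^\beta$, and the signal-to-noise level diverges subpolynomially. For $\beta<1$ the minimax exponent is the same as when $\Sigma$ is known, and for $\beta<1/2$ it is attained in polynomial time. For $\beta>1$ it is the exponent of Huang and Gu.

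Our main result concerns $1/2<\beta<1$. Under the bipartite planted clique conjecture, the best worst-case exponent of a polynomial-time algorithm is exactly that of Huang and Gu, constant included. The minimax exponent is larger by any prescribed factor, if the bound on the condition number is a large enough constant. In particular, efficient exact recovery has a sharp threshold strictly above the statistical one. For a sparse factor model we derive the same computational exponent from the ordinary planted clique conjecture.

## 1 Introduction

Consider independent observations
$$y_i=z_i\theta+E_i\in\mathbb R^p,\qquad E_i\sim\mathcal N(0,\Sigma),\qquad i\in[n],$$
with unknown labels $z_i\in\{\pm1\}$. The loss of an estimate $\hat z$ is $h(\hat z,z)=\min_\pm n^{-1}\sum_i\mathbf 1\{\hat z_i\ne\pm z_i\}$.

Huang and Gu (2025) asked for the information-theoretic limit of clustering under high-dimensional anisotropic noise, and whether an efficient algorithm attains it. Their spectral method, COPO, has error $\exp\{-(1+o(1))\mathsf{SNR}^2/2\}$. In the present model their ratio, up to a factor $1+O(1/n)$, and its moderate-dimension form are
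$$\mathsf{SNR}^2=\frac{\|\theta\|^4}{\theta^\top\Sigma\theta+\operatorname{Tr}(\Sigma^2)/n},\qquad \mathsf{SNR}_{\sf mod}^2=\frac{\|\theta\|^4}{\theta^\top\Sigma\theta}.$$
A statistician who knew $\Sigma$ could whiten the data. The two ratios would then become
$$\mathsf{SNR}_{\sf wh}^2=\frac{(\theta^\top\Sigma^{-1}\theta)^2}{\theta^\top\Sigma^{-1}\theta+p/n},\qquad \mathsf{SNR}_{\sf full}^2=\theta^\top\Sigma^{-1}\theta .$$
Huang and Gu proved that for $p\gg n$ no estimator improves on $\mathsf{SNR}_{\sf mod}$ in the worst case, even when the Bayes ratio $\mathsf{SNR}_{\sf full}$ is known to be larger. They call this informational dimension reduction.

That lower bound relies on a covariance that cannot be learned. The same paper also studies local dependence, where the features split into unknown independent blocks of size at most $m$. Such a covariance can be learned when $m$ is well below $n$. This raises two questions.

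- *For which block sizes does the dimension reduction disappear?*
- *When it disappears, can an efficient algorithm benefit?*

We answer both for the model above with $p$ polynomially larger than $n$, apart from two boundary cases. The negative part of the second answer is conditional on planted clique conjectures.

### 1.1 Spectral Clustering after Block Whitening

We estimate $\Sigma$ in operator norm from a vanishing fraction of the unlabelled sample, whiten, and apply a diagonal-deleted spectral step. This attains the whitened exponent when $m$ is polynomially smaller than $n$. It runs in polynomial time when $m$ is polynomially smaller than $\sqrt n$.

### 1.2 Statistical and Computational Limits

**Theorem** (Informal; see Theorems 3.2, 4.1 and 4.3). *Let $p=n^\gamma$ with $\gamma>1$, let $m=n^\beta$, and let $s\to\infty$ with $s=n^{o(1)}$. Fix $\alpha>1$ and a large enough bound on $\|\Sigma\|$ and $\|\Sigma^{-1}\|$. Over mixtures with $\mathsf{SNR}\ge s$ and $\mathsf{SNR}_{\sf wh}\ge\alpha s$, the optimal worst-case error is $\exp\{-(\mathsf e+o(1))s^2/2\}$, with $\mathsf e$ as follows.*

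| Block size | All estimators | Polynomial-time estimators |
|---|---|---|
| $\beta<1/2$ | $\alpha^2$ | $\alpha^2$ |
| $1/2<\beta<1$ | $\alpha^2$ | $1$, under the bipartite planted clique conjecture |
| $\beta>1$ | $1$ | $1$ |

*When $\theta$ is known, the same table holds with $\mathsf{SNR}_{\sf mod}$ and $\mathsf{SNR}_{\sf full}$.*

In the middle row the dimension reduction is purely computational. A spectral method labels almost every point correctly, so the barrier is not one of initialization. It remains when all labels but one are revealed.

**Notations.** Constants $c,C>0$ depend only on fixed parameters and may change between lines. We write $x\lesssim y$ for $x\le Cy$. An event is *overwhelming* if it has probability at least $1-\exp(-n^c)$. The operator $\mathcal H$ sets the diagonal of a matrix to zero. The letters $g$ and $Z$, with any decoration, denote fresh standard Gaussian vectors and matrices. We omit integer parts where they do not matter.

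**Organization.** Section 2 describes the method and earlier work. Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 concludes. All proofs are in the appendices.

## 2 Block-Whitened Spectral Clustering

### 2.1 The Algorithm

Let $\mathcal C(m,\kappa)$ be the set of covariance matrices with spectrum in $[1/\kappa,\kappa]$ that are block diagonal over some partition of $[p]$ into sets of size at most $m$. The *spectral direction* of a data matrix $Y$ is $Y^\top\hat u$, where $\hat u$ is a leading unit eigenvector of $\mathcal H(YY^\top)$. Fix a small $\epsilon>0$.

**Algorithm 1** (a direction from an unlabelled sample).

1. Set aside two pilot samples of size $n/s$. Let $\ell$ be the spectral direction of the first. Write $\hat{\mathbb E}$ for the average over the second and $q=\langle\ell,y\rangle$. Put
$$K=\hat{\mathbb E}[q^3y]-3\,\hat{\mathbb E}[q^2]\,\hat{\mathbb E}[qy],\qquad \hat\theta=-\tfrac12K\,\big|\tfrac12\langle\ell,K\rangle\big|^{-3/4}.$$
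If $\theta$ is known, use $\hat\theta=\theta$.
2. Let $T=\{j:|\hat\theta_j|\ge n^{2\epsilon-1/2}\}$. If $\|\hat\theta_T\|\ge n^\epsilon$, return $\hat\theta_T$, extended by zeros.
3. Let $\hat S=\hat{\mathbb E}[yy^\top]-\hat\theta\hat\theta^\top$. If $\beta<1/2$, obtain $\hat\Sigma$ by setting to zero the entries of $\hat S$ of modulus below $2n^{4\epsilon-1/2}$. Otherwise let $\hat\Sigma$ minimize $\max_{|S|\le m}\|(\hat S-\hat\Sigma)_{SS}\|$ over $\mathcal C(m,\kappa)$.
4. If $\theta$ is known, return $\hat\Sigma^{-1}\theta$. Otherwise compute the spectral direction $\ell'$ of the remaining points $\hat\Sigma^{-1/2}y_i$, and return $\hat\Sigma^{-1/2}\ell'$.

If a step is undefined, the output is arbitrary.

Directions are turned into labels by cross-fitting. Split the data into $\log n$ equal folds $\mathcal F_1,\mathcal F_2,\dots$. For each $j\ge2$, compute a direction $\ell_j$ from the points outside $\mathcal F_1\cup\mathcal F_j$. Negate it if $\operatorname{sign}\langle\ell_j,y_i\rangle\ne\operatorname{sign}\langle\ell_2,y_i\rangle$ on most of $\mathcal F_1$. Label $\mathcal F_j$ by $\operatorname{sign}\langle\ell_j,y_i\rangle$, and label $\mathcal F_1$ using $\ell_2$.

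### 2.2 Related Work

For isotropic mixtures with a fixed number of components, efficient methods attain the optimal exponent and the exact recovery threshold (Löffler et al., 2021; Chen and Yang, 2021; Ndaoud, 2022; Abbe et al., 2022). Chen and Zhang (2024) treat anisotropic noise in low dimension, and Huang and Gu (2025) treat it in high dimension. In these results the efficient and statistical exponents agree.

Evidence for gaps in clustering mostly concerns the order of the separation or sample size needed for nontrivial recovery. Examples are Davis et al. (2021) for unknown covariance, and the low-degree bounds of Even et al. (2025) and Carpentier and Verzelen (2026). Planted clique reductions give rates for sparse PCA (Berthet and Rigollet, 2013), submatrix detection (Ma and Wu, 2015) and sparse CCA (Gao et al., 2017). We are not aware of an earlier reduction that identifies the constant in a misclustering exponent in the presence of a gap.

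Several of our tools come from this literature. Each hard block is a sparse CCA instance. Gaussianization and cloning follow Ma and Wu (2015) and Brennan et al. (2018). Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025) showed that the planted clique conjecture bounds the small advantages of efficient tests. The use of a noise operator for this purpose is taken from the latter paper, and our Lemmas A.1 and A.2 adapt that idea. The hybrid argument is standard in cryptography.

## 3 Theoretical Guarantees

**Assumption 3.1.** We have $p=\lfloor n^\gamma\rfloor$ and $m=\lfloor n^\beta\rfloor$ for fixed $\gamma>1$ and $0<\beta\le\gamma$. The level $s=s_n$ is computable in polynomial time, with $s\to\infty$ and $s=n^{o(1)}$. The constant $\alpha>1$ is fixed, and $\kappa$ is a fixed constant that is large enough in terms of $\alpha$.

We use two parameter spaces, modelled on the space $\Theta_\alpha$ of Huang and Gu:
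$$\Theta^{\sf exc}=\{(\theta,\Sigma):\Sigma\in\mathcal C(m,\kappa),\ \mathsf{SNR}\ge s,\ \mathsf{SNR}_{\sf wh}\ge\alpha s\},$$
$$\Theta^{\sf mod}=\{(\theta,\Sigma):\Sigma\in\mathcal C(m,\kappa),\ \mathsf{SNR}_{\sf mod}\ge s,\ \mathsf{SNR}_{\sf full}\ge\alpha s\}.$$
On $\Theta^{\sf exc}$ both parameters are unknown. On $\Theta^{\sf mod}$ the estimator is given $\theta$. Let $\mathcal R(\hat z,\Theta)$ be the supremum of $\mathbb E\,h(\hat z,z)$ over $\Theta$ and all label vectors. Algorithms may be randomized. Real arithmetic, elementary functions and Gaussian sampling have unit cost, and eigendecomposition takes polynomial time.

**Theorem 3.2.** *Under Assumption 3.1, let $\Theta$ be $\Theta^{\sf exc}$ or $\Theta^{\sf mod}$.*

1. *Some polynomial-time estimator has $\mathcal R(\hat z,\Theta)\le\exp\{-(1-o(1))s^2/2\}$.*
2. *If $\beta<1$ and $\epsilon$ is small enough, cross-fitting Algorithm 1 gives $\mathcal R(\hat z,\Theta)\le\exp\{-(1-o(1))\alpha^2s^2/2\}$. It runs in polynomial time if $\beta<1/2$.*

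Part 1 is the rank-one form of the guarantee of Huang and Gu. We include a short proof because their theorem assumes linearly independent centers.

## 4 Minimax Lower Bounds and Computational Limits

### 4.1 Statistical Lower Bounds

**Theorem 4.1.** *Under Assumption 3.1, let $\Theta$ be $\Theta^{\sf exc}$ or $\Theta^{\sf mod}$. Every estimator, even one given $\Sigma$, has $\mathcal R(\hat z,\Theta)\ge\exp\{-(1+o(1))\alpha^2s^2/2\}$. If $\beta>1$, every estimator not given $\Sigma$ has $\mathcal R(\hat z,\Theta)\ge\exp\{-(1+o(1))s^2/2\}$.*

### 4.2 The Computational Lower Bound

In the bipartite planted clique problem one observes a $d_1\times d_2$ matrix of independent fair bits. Under the alternative, a uniformly random $k_1\times k_2$ submatrix is set to one. We use the following polynomial-gap form of the conjecture of Brennan and Bresler (2020).

**Conjecture 4.2** (BPC). *Suppose that $d_1,d_2$ are polynomially related and $k_i\le d_i^{1/2-c}$ for $i=1,2$ and a fixed $c>0$. Then the sum of the two error probabilities of any polynomial-time test has positive limit inferior.*

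The ordinary planted clique conjecture (PC) is the same statement for a clique of size at most $d^{1/2-c}$ in $G(d,1/2)$.

**Theorem 4.3** (Main result). *Assume BPC and Assumption 3.1 with $\beta>1/2$. Let $\Theta$ be $\Theta^{\sf exc}$ or $\Theta^{\sf mod}$, and let $\hat z$ run in polynomial time.*

1. *We have $\mathcal R(\hat z,\Theta)\ge\exp\{-(1+o(1))s^2/2\}$.*
2. *If $s^2\le(2-c)\log n$ for a fixed $c>0$, then the infimum of $\mathbb P\{h(\hat z,z)=0\}$ over $\Theta$ and $z$ is at most $1/2+o(1)$.*

To see what this means for exact recovery, take $1/2<\beta<1$ and $s^2=2\vartheta\log n$. By Theorem 3.2 and Markov's inequality, recovery with probability tending to one is possible when $\vartheta>\alpha^{-2}$, and possible in polynomial time when $\vartheta>1$. Under BPC it is impossible in polynomial time when $\vartheta<1$.

**Idea of the proof.** Our hard mixtures have polynomially many hidden blocks, say $L$. They are easy to distinguish from mixtures with identity covariance, for instance by a trace. We therefore leave $n-1$ observations alone and modify only the remaining one.

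We first shift it by a vector of Mahalanobis length about $s$. This costs a likelihood factor of about $e^{-s^2/2}$. We then remove its blocks one at a time until it is pure noise, and show that each removal changes the success probability of an efficient rule by $o(1/L)$ on average.

When $\theta$ is unknown, a block can have an effect of the larger order $s/L$. We compute that effect for an arbitrary efficient rule and choose the shift to cancel it. This cancellation produces the sharp constant.

### 4.3 A Sharp Threshold from Ordinary Planted Clique

Theorem 4.3 needs slightly unbalanced bipartite graphs, because its hidden correlations have constant strength. For weak factors, PC suffices. Let $\Theta^{\sf fac}$ consist of the unknown pairs $(\theta,\Sigma)$ with $\mathsf{SNR}\ge s$ and
$$\Sigma=I+\lambda\sum_{b=1}^Lv_bv_b^\top,\qquad\theta\in\operatorname{span}(v_1,\dots,v_L),\qquad L\le\sqrt p,\qquad n^{-(1-\beta)/4}\le\lambda\le1,$$
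where the $v_b$ are unit vectors with disjoint supports of size at most $m$.

**Theorem 4.4.** *Let $p,m,s$ be as in Assumption 3.1, with $1/2<\beta<1$. Some estimator has $\mathcal R(\hat z,\Theta^{\sf fac})\le\exp(-n^c)$, and some polynomial-time estimator has $\mathcal R(\hat z,\Theta^{\sf fac})\le\exp\{-(1-o(1))s^2/2\}$. Under PC, both conclusions of Theorem 4.3 hold for $\Theta^{\sf fac}$.*

## 5 Conclusion and Discussion

For two symmetric Gaussian components with local dependence, the exponent of Huang and Gu is optimal for two different reasons. Above block size $n$, the data do not contain the missing covariance information. Between $\sqrt n$ and $n$ they contain it, but under BPC no efficient algorithm can use it to improve the worst-case exponent.

We have not treated the boundary cases $\beta=1/2$ and $\beta=1$, or dimensions $p=n^{1+o(1)}$, where the reduction loses the polynomial slack it needs. Matching upper bounds for more components or unequal covariances are also left open.

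## Appendix A. Proofs of Lower Bounds

### A.1 Reduction to One Label

Let the labels be independent uniform signs. Given the parameters, the vectors $x_i=z_iy_i$ are i.i.d. $\mathcal N(\theta,\Sigma)$ and independent of the labels. A *one-point rule* receives $\mathcal T=(x_2,\dots,x_n)$ and $y_1=z_1x_1$, and guesses $z_1$. Put
$$n'=n-1,\qquad w=\frac1{\sqrt{n'}}\sum_{i\ge2}x_i .$$

An estimator $\hat z$ gives such a rule at polynomial extra cost. Draw $z_2,\dots,z_n$, shuffle the $n$ points $y_i$, and run $\hat z$. Orient the output to agree with most of the known labels, and report the label of $y_1$. If $h<1/4$, this orientation is the optimal one wherever $y_1$ was placed. Averaging over its position gives
$$\mathbb P(\text{the rule errs})\le4\,\mathbb E\,h(\hat z,z).\tag{1}$$
The rule is also correct whenever $h=0$.

### A.2 Advantages of Efficient Functions

Fix $0<\delta<1/4$ with $1/2+2\delta<\beta$ and $1+4\delta<\gamma$. In this appendix $\epsilon=\delta/100$. Set
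$$k_1=n^{1/2+\delta},\quad d_i=k_i^2n^\epsilon,\quad d=d_1+d_2,\quad N=k_1^2n^{4\epsilon},\quad\tau_i^2=k_in^{-6\epsilon}.$$
Under BPC take $k_2=k_1n^{10\epsilon}$ and $a=3\alpha$. Under PC take $k_2=k_1$ and $a=n^{-5\epsilon}$. In both cases $d=o(p)$ and $k_1+k_2\le m$ for large $n$.

Let $u\in\mathbb R^d$ be the unit-norm indicator of a uniform $k_1$-subset of the first $d_1$ coordinates. Let $v$ be that of an independent uniform $k_2$-subset of the last $d_2$ coordinates. Under $\mathbb P_{\rm pl}$, the instance $\mathcal I$ consists of
$$G_i=g_i+a\langle u,g_i\rangle v\quad(i\le N),\qquad U=\tau_1u+g,\qquad V=\tau_2v+g'.$$
Under $\mathbb P_{\rm null}$, all these vectors are independent and standard Gaussian.

Call a function *efficient* if it is the expected output of a randomized polynomial-time algorithm whose output is bounded by a constant.

**Lemma A.1.** *Assume BPC or PC, with the corresponding parameters. For every efficient $F$ and fixed $C$,*
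$$\mathbb E_{\rm pl}|F(\mathcal I)|\le3\,\mathbb E_{\rm null}|F(\mathcal I)|+O(n^{-C}).$$

*Proof.* Distributional identities in this proof hold up to total variation $n^{-\omega(1)}$.

*Step 1: From bits to Gaussians.* Let $\phi$ be the standard normal density. Let $\phi_1$ be the density of $\mathcal N(n^{-\epsilon},1)$ conditioned on $|x|\le n^{\epsilon/2}$. For large $n$ we have $\phi_1\le2\phi$. Using rejection sampling, replace each one in the clique matrix by a draw from $\phi_1$, and each zero by a draw from $2\phi-\phi_1$. This gives $M=M_*+Z$. Here $M_*=0$ under the null, and $M_*=n^{-\epsilon}\sqrt{k_1k_2}\,uv^\top$ under the alternative, with $u,v$ restricted to their own sides.

*Step 2: From a weaker matrix to $\mathcal I$.* Put $\rho=n^{-\epsilon}$ and $\lambda_0^2=k_1k_2n^{-4\epsilon}/3$. We construct $\mathcal I$ from $\rho M_*+Z$.

Rotate this matrix together with two fresh Gaussian matrices, using a $3\times3$ orthogonal matrix whose first column is constant. This gives $M_1,M_2,M_3$ with independent standard noise and common mean $\lambda_0uv^\top$, or mean zero under the null. Draw a standard Gaussian $X\in\mathbb R^{N\times d_1}$, and let the $G_i$ be the rows of
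$$\Big[\,X,\ \ \tfrac a{\lambda_0}XM_1+\big(I-\tfrac{a^2}{\lambda_0^2}XX^\top\big)^{1/2}Z'\,\Big].$$
The square root exists with overwhelming probability, since $\|X\|^2\le9N$ and $a^2N/\lambda_0^2\lesssim n^{-2\epsilon}$. Given $X$, the second block is $aXuv^\top$ plus standard noise, or just standard noise under the null.

The normalized row sums of $M_2$ have mean $\lambda_0\sqrt{k_2/d_2}\,u$. The normalized column sums of $M_3$ have mean $\lambda_0\sqrt{k_1/d_1}\,v$. The squared coefficients are $k_in^{-5\epsilon}/3\ge\tau_i^2$ for $i=1,2$ respectively. Mixing with fresh noise and padding gives $U$ and $V$.

*Step 3: Amplification.* Scale the algorithm for $F$ to have output in $[-1,1]$. The absolute value of the average of $n^{2C}$ runs has conditional mean within $n^{-C}$ of $|F|$. Precede this computation by random row and column permutations and by Step 2. We obtain an efficient function $\psi$ of a matrix, with values in $[0,1]$. Let
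$$\mu_0=\max\{\mathbb E\psi(Z),n^{-C}\},\qquad\mu_1=\mathbb E\psi(\rho M_*+Z).$$
Because of the permutations, $\mu_1$ is the same for every planted $M_*$. It suffices to show that $\mu_1\le3\mu_0$ for all large $n$. Suppose this fails along a subsequence.

Write $T_\rho\psi(M)=\mathbb E\,\psi(\rho M+\sqrt{1-\rho^2}Z')$. Gaussian hypercontractivity (Nelson, 1973) states that $\|T_\rho f\|_q\le\|f\|_{1+(q-1)\rho^2}$. Hence, if $0\le f\le1$, $\mathbb Ef\le\mu$, $n^{-C}\le\mu\le1$ and $2\le q\le\log^2n$, then
$$\|T_\rho f\|_q\le\mu^{1/(1+q\rho^2)}\le(1+o(1))\mu.\tag{2}$$

Consider the test that rejects when $T_\rho\psi(M)>2\mu_0$. Both sides can be estimated within $n^{-C-1}$ by polynomially many simulations, with overwhelming probability. Under the null, (2) with $q=\log^2n$ and Markov's inequality give rejection probability $n^{-\omega(1)}$. Under the alternative, apply (2) with $q=2$ to $f=\psi(\rho M_*+\cdot)$. The variable $T_\rho\psi(M)$ has mean $\mu_1$ and variance $o(\mu_1^2)$. So the test rejects with probability $1-o(1)$ along the subsequence, contradicting BPC.

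Under PC, start from a graph on $2d_1$ vertices with a possible clique of size $2k_1$. Apply the test to $n^2$ independent random balanced bipartitions, and reject if any application rejects. The null error remains negligible. Each bipartition splits the clique evenly with probability at least $1/(2k_1+1)$, so one does with probability $1-o(1)$. The first such bipartition is an instance of the planted bipartite problem. This contradicts PC. ∎

The next lemma concerns four weaker observations, independent given $(u,v)$. Let $(e,\tau)$ be either $(u,\tau_1)$ or $(v,\tau_2)$, and let $|\tilde t|,|\tilde r|\le\tau/2$. The observations are
$$X_1=(n'\text{ copies of }G_1),\qquad X_2=(\text{one copy of }G_1),\qquad X_3=\tilde te+g,\qquad X_4=\tilde re+g'.$$
Their contraction factors are
$$\rho_1=\sqrt{n/N},\qquad\rho_2=1/\sqrt N,\qquad\rho_3=|\tilde t|/\tau,\qquad\rho_4=|\tilde r|/\tau.$$
For $J\subseteq\{1,2,3,4\}$, let $\mathbb E_J$ denote expectation when the inputs outside $J$ are replaced by independent standard noise. Define
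$$D_JF=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbb E_IF,\qquad\text{so that}\qquad\mathbb E_JF=\sum_{I\subseteq J}D_IF.$$
In the *scrambled* version, all vectors are padded with noise to a dimension $p'\in[p/2,p]$. One common uniformly random signed permutation is then applied to their coordinates.

**Lemma A.2.** *Under the assumptions of Lemma A.1, for every efficient $F$, nonempty $J$ and fixed $C$,*
$$|D_JF|\lesssim(\mathbb E_\emptyset F^2)^{1/2}\prod_{j\in J}\rho_j+n^{-C}.$$
*In the scrambled version, the first term may be multiplied by $\sqrt{d/p}$.*

*Proof.* Split $\mathcal I$ into four conditionally independent pieces: the two halves of the $G_i$, and two clones of $U$ or $V$, each with signal $\tau/\sqrt2$. Produce $X_j$ from the $j$th piece by a kernel $K_j$, as follows.

For $j=1,2$, divide the piece into disjoint batches of the required size and select one uniformly. For $j=3,4$, apply $x\mapsto\varrho x+\sqrt{1-\varrho^2}g$, with $\varrho=\sqrt2\tilde t/\tau$ or $\varrho=\sqrt2\tilde r/\tau$.

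Each kernel maps null to null and planted to planted. On mean-zero functions in null $L^2$, it has norm $O(\rho_j)$. For $j=1,2$ this is the variance formula for an average, and for $j=3,4$ it follows from the Hermite expansion.

Let $F_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\mathbb E_\emptyset[F\mid X_I]$ be the Hoeffding component of $F$. It has null mean zero in each input of $J$, and $\|F_J\|_2^2\le\operatorname{Var}_\emptyset F$. The function $(\bigotimes_{j\in J}K_j)F_J$ of $\mathcal I$ is efficient. Its planted mean is $D_JF$, and its null $L^2$ norm is at most a constant times $\|F_J\|_2\prod_{j\in J}\rho_j$. Lemma A.1 gives the first claim, with $\operatorname{Var}_\emptyset F$ in place of $\mathbb E_\emptyset F^2$.

For the second claim, let $\bar F$ be the average of $F$ over signed permutations. Let $\tilde F$ be the null conditional expectation of $\bar F$ given the first $d$ coordinates of all inputs. Then $\tilde F$ is efficient, and its unscrambled expectations equal the scrambled expectations of $F$. Under the null, the centered conditional expectations of $\bar F$ given $\lfloor p'/d\rfloor$ disjoint groups of $d$ coordinates are orthogonal and have equal norms. Bessel's inequality gives $\operatorname{Var}_\emptyset\tilde F\lesssim(d/p)\,\mathbb E_\emptyset F^2$. Apply the first claim to $\tilde F$. ∎

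### A.3 Proof of Theorem 4.3

**Step 1: Covariance construction.** Let $\eta=a^{-2}$ and
$$\Delta(u,v)=(1-\eta)\{a(uv^\top+vu^\top)+a^2vv^\top\}.$$
Then $\sqrt{1-\eta}\,G_1+\sqrt\eta\,g\sim\mathcal N(0,I+\Delta)$. On the span of $u$ and $v$, the matrix $I+\Delta$ has diagonal $(1,a^2)$ and determinant $2-\eta$. Its eigenvalues therefore lie in $[(1+a^2)^{-1},1+a^2]$, and
$$u^\top(I+\Delta)u=1,\qquad u^\top(I+\Delta)^{-1}u=\frac{a^2}{2-\eta}\ge4\alpha^2.\tag{3}$$
We take $\Sigma=I+\sum_{b\le L}\Delta_b$, where $\Delta_b=\Delta(u_b,v_b)$ and all supports are disjoint. Thus $\Sigma\in\mathcal C(m,\kappa)$.

For each parameter space we give a prior and a shift $\zeta$, depending on the parameters and on $\mathcal T$. Let $\mathbb P$ be the resulting law of the data. Let $\mathbb Q$ be the law in which $x_1$ is instead drawn from $\mathcal N(\theta-\zeta,\Sigma)$. We will show that, for every polynomial-time one-point rule,
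$$\sigma^2:=\zeta^\top\Sigma^{-1}\zeta=(1+o_{\mathbb P}(1))s^2,\qquad\mathbb Q(\text{the rule is correct})=\tfrac12+o(1).\tag{4}$$

**Step 2: Proof of (4) for $\Theta^{\sf mod}$.** Let $L=\lfloor d_1/k_1\rfloor$. Fix disjoint coordinate sets of sizes $p_i=d_i+(L-1)k_i=o(p)$, $i=1,2$. Let $\theta$ have entries $s/\sqrt{p_1}$ on the first set and zero elsewhere. Let the $u_b$ be the unit-norm indicators of uniformly random disjoint $k_1$-subsets of the first set. Define the $v_b$ likewise, from $k_2$-subsets of the second set.

Since $Lk_1/p_1\to1/2$, (3) gives $\mathsf{SNR}_{\sf mod}=s$ and $\mathsf{SNR}_{\sf full}\ge\alpha s$. Take $\zeta=\Sigma\theta$. Then $\sigma=s$ and
$$\theta-\zeta=-r\sum_bv_b,\qquad r=(1-\eta)as\sqrt{k_1/p_1}\lesssim s/\sqrt L.$$
Let $\pi_j$ be the success probability of the rule when $\mathcal T$ has its true law and
$$x_1\sim\mathcal N\Big(-r\sum_{b\le j}v_b,\ I+\sum_{b\le j}\Delta_b\Big).$$
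Then $\pi_0=1/2$, and $\pi_L$ is the success probability under $\mathbb Q$.

Define an efficient $F(X_1,X_2,X_4)$, with $e=v$ and $\tilde r=-r/\sqrt\eta$, as follows. Draw $j$ uniformly from $[L]$, and draw all blocks other than $j$. Exactly $d_1$ and $d_2$ coordinates of the two sets remain unused. On these coordinates, use the training vectors $\theta+\sqrt{1-\eta}\,X_{1,i}+\sqrt\eta\,g_i$ and $x_1=\sqrt{1-\eta}\,X_2+\sqrt\eta\,X_4$. Simulate the other coordinates as in the definition of $\pi_j$. Draw $z_1$, run the rule, and output one if it is correct.

By construction, $\mathbb E_{124}F-\mathbb E_1F=(\pi_L-\pi_0)/L$. The left side is a sum of terms $D_JF$ with $J$ meeting $\{2,4\}$. Lemma A.2 gives
$$|\pi_L-\pi_0|\lesssim L(\rho_2+\rho_4)+o(1)\lesssim n^{-\epsilon}+sn^{-3\epsilon/2}+o(1)\to0.$$

**Step 3: The prior for $\Theta^{\sf exc}$.** Set
$$L=\sqrt p\,n^{-\delta/2},\qquad p'=p-(L-1)(k_1+k_2),$$
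$$r^2=\Big(1+\frac1{\log n}\Big)\frac{s\sqrt{p/n}}L,\qquad t=r\sqrt{n'},\qquad\xi=\frac{rt}{p'}.$$
Give the $u_b$ and $v_b$ uniformly random disjoint supports in $[p]$, of sizes $k_1$ and $k_2$. Their nonzero entries are $\pm k_1^{-1/2}$ and $\pm k_2^{-1/2}$, with independent uniform signs. Let $\theta=r\sum_bu_b$.

We have $\|\theta\|^2=Lr^2\le n^{-c}p/n$ and $\operatorname{Tr}\Sigma^2=p+O(L)$. With (3), this gives $\mathsf{SNR}\ge s$ and $\mathsf{SNR}_{\sf wh}\ge\alpha s$ for large $n$.

Take $\zeta=L\xi w$. Since $L\xi\sqrt p=(1+o(1))s$ and $w^\top\Sigma^{-1}w=(1+o_{\mathbb P}(1))p$, the first part of (4) holds. We record that $L\ge\sqrt n$, $\rho_1\le n^{-\delta}$, and
$$\xi\sqrt p\lesssim\frac sL,\qquad\frac{t^2}{\tau_1^2}\lesssim sn^{-\delta/2+6\epsilon},\qquad L\sqrt{\frac d{Np}}\lesssim n^{-\delta/2+9\epsilon},\qquad\frac{p-p'}p\lesssim n^{-\delta}.\tag{5}$$

Now let $\pi_j$ be the success probability when $\mathcal T$ has its true law and
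$$x_1\sim\mathcal N\Big(r\sum_{b\le j}u_b-j\xi w,\ I+\sum_{b\le j}\Delta_b\Big).$$
Again $\pi_0=1/2$, and $\pi_L$ is the success probability under $\mathbb Q$.

Define an efficient function $F$ of a training sample $\mathcal T_A$ and a vector $x_A$, both in dimension $p'$. Draw $j$ uniformly and draw all blocks other than $j$. Place the inputs on the set $A$ of unused coordinates. On $A^c$, simulate $\mathcal T$ from the model and $x_1$ from $\mathcal N(r\sum_{b<j}u_b,I+\sum_{b<j}\Delta_b)$. Subtract $j\xi w$ from the whole vector $x_1$. Draw $z_1$, run the rule, and output one if it is correct.

Let $(u,v)$ be a random signed block in $\mathbb R^{p'}$, and let $\mathcal T_A$ be a sample from $\mathcal N(ru,I+\Delta)$, with normalized sum $w_A$. Write $\mathbb E_{\rm on}$ when $x_A\sim\mathcal N(ru,I+\Delta)$, and $\mathbb E_{\rm off}$ when $x_A\sim\mathcal N(\xi w_A,I)$.

The first choice produces hybrid $j$ exactly. The second produces hybrid $j-1$ with its mean displaced by $-\xi w_{A^c}$. Since $t^2\le k_1$, we have $\mathbb E\|w_{A^c}\|^2\lesssim p-p'$. By (5), the displacement costs $O(\xi\sqrt{p-p'})=o(1/L)$ in total variation. Therefore
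$$\pi_L-\pi_0=L(\mathbb E_{\rm on}F-\mathbb E_{\rm off}F)+o(1).\tag{6}$$

**Step 4: The cancellation.** An orthogonal transformation of the sample turns $\mathcal T_A$ into $w_A\sim\mathcal N(tu,I+\Delta)$ and $n'-1$ independent centered vectors. Use the scrambled inputs with $e=u$, $\tilde t=t/\sqrt\eta$ and $\tilde r=r/\sqrt\eta$, and set
$$w_A=\sqrt{1-\eta}\,X_{1,1}+\sqrt\eta\,X_3,\qquad x_A=\sqrt{1-\eta}\,X_2+\sqrt\eta\,X_4.$$
Take the centered vectors to be $\sqrt{1-\eta}\,X_{1,i}+\sqrt\eta\,g_i$ for $i\ge2$. Then $F$ is an efficient function of the four inputs, and $\mathbb E_{\rm on}F=\mathbb E_{1234}F$. Put $\mathcal M=\xi\,\mathbb E_\emptyset[F\langle w_A,x_A\rangle]$. We claim that
$$\mathbb E_{\rm on}F-\mathbb E_{13}F=\mathcal M+o(1/L),\qquad\mathbb E_{\rm off}F-\mathbb E_{13}F=\mathcal M+o(1/L).\tag{7}$$

*The first identity.* Its left side is the sum of $D_JF$ over the sets $J$ meeting $\{2,4\}$. Note that $\rho_1\rho_4\lesssim\rho_2t/\tau_1\lesssim\rho_2$. By Lemma A.2 and (5), each term with $2\in J$ or $\{1,4\}\subseteq J$ is $O(\sqrt{d/(Np)})=o(1/L)$. The remaining terms are
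$$D_4F+D_{34}F=\mathbb E_{34}F-\mathbb E_3F=\mathbb E_\emptyset[F(\Lambda_{34}-\Lambda_3)],$$
where $\Lambda_J$ is the likelihood ratio of $\mathbb E_J$ with respect to $\mathbb E_\emptyset$.

Because $\mathbb E\,uu^\top=I/p'$, the orthogonal projection of $\Lambda_{34}-\Lambda_3$ onto bilinear forms in $(X_3,X_4)$ is $\tilde r\tilde t\langle X_3,X_4\rangle/p'$. Under the null, its conditional expectation given $(\mathcal T_A,x_A)$ is $\xi\langle w_A,x_A\rangle$. This projection therefore contributes exactly $\mathcal M$.

Let $R$ be the remainder after the projection. Let $u'$ be an independent copy of $u$, let $\varpi=\langle u,u'\rangle$, and let $H$ be the size of the intersection of their supports. Then
$$\mathbb E_\emptyset R^2=\mathbb E\big[e^{(\tilde t^2+\tilde r^2)\varpi}-e^{\tilde t^2\varpi}\big]-\tilde r^2\tilde t^2/p'.$$
The variable $\varpi$ is symmetric, with $\mathbb E\varpi^2=1/p'$ and $|\varpi|\le H/k_1$. The hypergeometric variable $H$ has its moment generating function bounded by the binomial one, and $k_1^2\le p'$. So $\mathbb E[He^H]\le\mathbb Ee^{2H}-1\lesssim k_1^2/p$. Expanding the exponentials and using $\tilde r\le\tilde t$ and $2\tilde t^2\le k_1$, we obtain
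$$\begin{aligned}\mathbb E_\emptyset R^2&\le\frac{\tilde r^4}{2p'}+\tilde r^2\sum_{i\ge4}\frac{(2\tilde t^2)^{i-1}\,\mathbb E|\varpi|^i}{(i-1)!}\\&\lesssim\frac{r^4}p+\frac{r^2t^6}{k_1^4}\,\mathbb E[He^H]\lesssim\xi^2p\Big(\frac1n+\frac{t^4}{k_1^2}\Big).\end{aligned}$$
By (5) and $s=n^{o(1)}$, this is $o(L^{-2})$. The first identity follows.

*The second identity.* Let $F'(\mathcal T_A)=\mathbb E_g[F(\mathcal T_A,g+\xi w_A)-F(\mathcal T_A,g)]$. This defines an efficient function of $(X_1,X_3)$ with $|F'|\le\xi\|w_A\|$, so its null $L^2$ norm is at most $\xi\sqrt p$. Lemma A.2 and (5) give
$$\mathbb E_{\rm off}F-\mathbb E_{13}F=\mathbb E_{13}F'=\mathbb E_\emptyset F'+O\big((\rho_1+\rho_3)\xi\sqrt p\big)=\mathbb E_\emptyset F'+o(1/L).$$
The map $x\mapsto\mathbb E_gF(\mathcal T_A,g+x)$ has gradient $\mathbb E_g[gF(\mathcal T_A,g)]$ at zero. Its Hessian has operator norm bounded by an absolute constant. Taylor's formula gives $\mathbb E_\emptyset F'=\mathcal M+O(\xi^2p)$, and $\xi^2p\lesssim s^2/L^2=o(1/L)$.

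This proves (7). Together with (6), it completes the proof of (4).

**Step 5: The exponent.** Under $\mathbb Q$, given the parameters and $\mathcal T$, the variable $\log(d\mathbb Q/d\mathbb P)$ is $\mathcal N(\sigma^2/2,\sigma^2)$. Fix $\epsilon_0>0$. By (4), with $\mathbb Q$-probability $1/2-o(1)$ the rule errs and $d\mathbb Q/d\mathbb P\le e^{(1+\epsilon_0)s^2/2}$. Thus
$$\mathbb P(\text{the rule errs})\ge(\tfrac12-o(1))\,e^{-(1+\epsilon_0)s^2/2}.$$
Part 1 follows from (1), since $\epsilon_0$ is arbitrary.

**Step 6: Exact recovery.** Suppose that $s^2\le(2-c)\log n$, and let $n_0=n/\log^2n$. For $\Theta^{\sf mod}$ put $\zeta'=\zeta$. For $\Theta^{\sf exc}$ define $\zeta'$ by deleting the terms $i\le n_0$ from the sum $w$. Then $\mathbb E\|\zeta-\zeta'\|^2\lesssim s^2n_0/n\to0$. Hence (4) also holds with $\zeta'$ in place of $\zeta$, and we now define $\sigma$ and $\mathbb Q$ using $\zeta'$.

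After shuffling, the labelled sample has the same law whether the shifted point is the first one or a uniform one among the first $n_0$. For the latter choice, the likelihood ratio with respect to $\mathbb P$ is
$$\frac1{n_0}\sum_{i\le n_0}\exp(\sigma g_i-\sigma^2/2).$$
Here the $g_i$ are independent standard normal scalars, given the parameters and the other points.

Discard the summands with $g_i>\sigma+\sqrt\sigma$. This changes the conditional mean by $o(1)$ and leaves a conditional variance of at most $e^{\sigma^2/2+\sigma^{3/2}}/n_0=o(1)$, both in probability. So the likelihood ratio tends to one in $L^1$. The shuffled labelled samples under $\mathbb P$ and $\mathbb Q$ are therefore at total variation distance $o(1)$, and
$$\mathbb P(h=0)\le\mathbb Q(\text{the rule is correct})+o(1)=\tfrac12+o(1).$$
This proves part 2. ∎

### A.4 Proof of the Lower Bound in Theorem 4.4

Use the PC parameters, with $\delta<1-\beta$ in addition. Before scrambling, delete the first $d_1$ coordinates of every input. What remains of $G_i$ has law $\mathcal N(0,I+a^2vv^\top)$. Lemma A.2 holds with the same proof.

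Take $\eta=1/2$, $\Delta(v)=\frac12a^2vv^\top$ and $e=v$. With $L$ and $r$ as in Step 3, draw only the signed vectors $v_b$. Set $\theta=r\sum_bv_b$ and $p'=p-(L-1)k_1$. The factor strength is $\lambda=n^{-\delta/10}/2$, and $\mathsf{SNR}\ge s$ as before, so the prior is supported on $\Theta^{\sf fac}$.

Since $k_2=k_1$ and $\tau_2=\tau_1$, all the bounds in (5) hold. Relation (3) was used in Step 3 only to check membership in the parameter space. The rest of Steps 3–6 applies with $v$ in place of $u$. ∎

### A.5 Proof of Theorem 4.1

Fix $\epsilon_0>0$. Each prior below lies in the stated space with overwhelming probability. Since $s=n^{o(1)}$, the exceptional probability is negligible. By (1), it suffices to bound the Bayes error of a one-point rule and then let $\epsilon_0\to0$. Write $\Phi$ for the standard normal distribution function.

*Known covariance.* Take $\Sigma=I$. For $\Theta^{\sf mod}$, a center of norm $\alpha s$ gives error $\Phi(-\alpha s)$.

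For $\Theta^{\sf exc}$ we follow Ndaoud (2022). Take $\theta\sim\mathcal N(0,\varsigma I)$ with $\varsigma=(1+\epsilon_0)\alpha s/\sqrt{np}$, so that $n\varsigma\to0$. Given $\mathcal T$, the vector $x_1$ is Gaussian with covariance at least $I$ and mean
$$\bar\theta=\varsigma\sqrt{n'}\,w/(1+n'\varsigma).$$
The conditional error is at least $\Phi(-\|\bar\theta\|)$, and $\|\bar\theta\|=(1+\epsilon_0+o_{\mathbb P}(1))\alpha s$.

*Large blocks.* Let $\beta>1$. Partition $[p]$ into blocks of sizes $m_b\in[m/3,m]$. Independently over the blocks, let $\Sigma_b^{-1}$ be Wishart with $\nu_b$ degrees of freedom and scale $I/\psi_b$, where $\psi_b=\nu_b-m_b$ and $\nu_b/\psi_b\to4\alpha^2$.

By the Gaussian singular value bounds, the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$ with overwhelming probability. The inverse Wishart moment formulas and Gaussian concentration give
$$\operatorname{Tr}\Sigma_b/m_b\to1,\qquad\operatorname{Tr}\Sigma_b^2/m_b\to4\alpha^2,\qquad\Sigma_{11}\to1,\qquad(\Sigma^{-1})_{11}\to4\alpha^2.$$
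Each holds within any fixed tolerance with overwhelming probability, uniformly in $b$.

For $\Theta^{\sf exc}$, draw $\theta\mid\Sigma\sim\mathcal N(0,\varsigma\Sigma)$ with $\varsigma=2(1+\epsilon_0)\alpha s/\sqrt{np}$. Then $\mathsf{SNR}/s\to1+\epsilon_0$ and $\mathsf{SNR}_{\sf wh}/s\to2\alpha(1+\epsilon_0)$ in the same sense. By normal–inverse-Wishart conjugacy, the blocks of $x_1$ given $\mathcal T$ are independent and have the form
$$\bar\theta_b+\Big(1+\frac\varsigma{1+n'\varsigma}\Big)^{1/2}\chi_b^{-1}\Psi_b^{1/2}g_b,\qquad\Psi_b\succeq\psi_bI+\frac{w_bw_b^\top}{1+n'\varsigma}.$$
Here $\bar\theta$ is given by the formula above, $\Psi_b$ is a function of $\mathcal T$, and $\chi_b^2$ is an independent chi-square variable with $\psi_b+n=(1+o(1))\psi_b$ degrees of freedom.

Reveal the $\chi_b$. The conditional Bayes error is then $\Phi(-\sigma)$, where, using $\|w_b\|^2=(1+o_{\mathbb P}(1))m_b$,
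$$\sigma^2\le\sum_b\chi_b^2\,\bar\theta_b^\top\Psi_b^{-1}\bar\theta_b\le(1+o_{\mathbb P}(1))\,n\varsigma^2\sum_b\frac{\psi_bm_b}{\psi_b+m_b}=(1+\epsilon_0+o_{\mathbb P}(1))^2s^2.$$

For $\Theta^{\sf mod}$, let $\theta$ be $(1+\epsilon_0)s$ times the first coordinate vector. The predictive blocks are now $\theta_b+\chi_b^{-1}\Psi_b^{1/2}g_b$ with $\Psi_b\succeq\psi_bI$. This gives the same bound on $\sigma$. ∎

## Appendix B. Proofs of the Upper Bounds

For a direction $\ell$, put $\mathsf{snr}(\ell)=|\langle\ell,\theta\rangle|/(\ell^\top\Sigma\ell)^{1/2}$. On independent points, the rule $\operatorname{sign}\langle\ell,y\rangle$ errs independently with probability $\Phi(-\mathsf{snr}(\ell))$, up to a global sign.

Suppose that every cross-fitted direction has $\mathsf{snr}(\ell_j)\ge s_*\to\infty$ with overwhelming probability. Then, with overwhelming probability, each errs on less than a quarter of $\mathcal F_1$, and the orientations agree. Hence
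$$\mathbb E\,h\le e^{-s_*^2/2}+\exp(-n^c).\tag{8}$$

### B.1 The Spectral Direction

**Lemma B.1.** *Consider $n$ points in any dimension $p$, with the spectrum of $\Sigma$ in a fixed compact subset of $(0,\infty)$ and $\mathsf{SNR}\to\infty$. With probability at least $1-e^{-cn}$, their spectral direction has $\mathsf{snr}(\ell)\ge(1-o(1))\mathsf{SNR}$.*

*Proof.* Write $Y=z\theta^\top+E$. The Hanson–Wright inequality and a net argument (Vershynin, 2018) give, with the stated probability,
$$\|EE^\top-\operatorname{Tr}(\Sigma)I\|+\|E\Sigma E^\top-\operatorname{Tr}(\Sigma^2)I\|\lesssim\sqrt{np}+n,\qquad\|E\theta\|+\|E\Sigma\theta\|\lesssim\sqrt n\,\|\theta\|.$$
Since $\|\mathcal H(B)\|\le2\|B\|$ for every square matrix $B$,
$$\big\|\mathcal H(YY^\top)-\|\theta\|^2zz^\top\big\|\lesssim\|\theta\|^2+n\|\theta\|+\sqrt{np}+n=o(n\|\theta\|^2).$$
Thus $|\langle\hat u,z\rangle|=(1-o(1))\sqrt n$. For $\ell=\langle\hat u,z\rangle\theta+E^\top\hat u$, we get
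$$|\langle\ell,\theta\rangle|=(1+o(1))\sqrt n\,\|\theta\|^2,\qquad\ell^\top\Sigma\ell\le n\theta^\top\Sigma\theta+\operatorname{Tr}\Sigma^2+O(n\|\theta\|+\sqrt{np}+n).$$
The last term is $o(n\|\theta\|^2+p)$ because $\|\theta\|\to\infty$. ∎

Part 1 of Theorem 3.2 follows from (8). Use the spectral direction on $\Theta^{\sf exc}$ and $\ell=\theta$ on $\Theta^{\sf mod}$. The spectral direction also gives the polynomial-time upper bound in Theorem 4.4.

### B.2 Analysis of Algorithm 1

All statements below hold with overwhelming probability, uniformly over the parameter space. Take $\epsilon<(1-\beta)/20$, and also $\epsilon<(1/2-\beta)/5$ if $\beta<1/2$.

**Step 1: The center.** If $\theta$ is unknown, the first pilot has squared signal-to-noise ratio at least $(1-o(1))s$. Lemma B.1 gives $\mathsf{snr}(\ell)\ge1$. Rescaling $\ell$ changes at most the sign of $\hat\theta$, so assume that $\langle\ell,\theta\rangle=1$.

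The averages in the algorithm depend on the second pilot only through the i.i.d. vectors $z_iy_i$. The population value of $K$ is a fourth cumulant of the symmetric mixture. Gaussian noise contributes nothing to it, so it equals $-2\theta$. The population value of $\langle\ell,K\rangle$ is $-2$.

Each average involving coordinate $j$ is a Gaussian polynomial of degree at most four, with standard deviation $O((1+|\theta_j|)\sqrt{s/n})$. The averages involving only $q$ have standard deviation $O(\sqrt{s/n})$. By hypercontractivity, such a polynomial deviates from its mean by $x$ standard deviations with probability at most $Ce^{-c\sqrt x}$. Therefore
$$|\hat\theta_j-\theta_j|\lesssim n^{\epsilon-1/2}(1+|\theta_j|)\qquad\text{for all }j.\tag{9}$$

**Step 2: Large coordinates.** By (9), $\theta_j=(1+o(1))\hat\theta_j$ uniformly on $T$. If the algorithm stops at its second step, then $\mathsf{snr}(\hat\theta_T)\gtrsim n^\epsilon$. This exceeds $\alpha s$, and it also suffices for Theorem 4.4. Otherwise, every set $S$ with $|S|\le m$ has
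$$\|\theta_S\|^2\lesssim n^{2\epsilon}+mn^{4\epsilon-1}\lesssim n^{2\epsilon}.$$

**Step 3: The covariance.** The sub-Gaussian bound for empirical second moments (Vershynin, 2018), with a union bound over $S$, gives
$$\|(\hat{\mathbb E}[yy^\top]-\Sigma-\theta\theta^\top)_{SS}\|\lesssim n^{2\epsilon}\sqrt{(|S|\log p+n^\epsilon)\,s/n}.$$
By (9), $\|(\hat\theta\hat\theta^\top-\theta\theta^\top)_{SS}\|\lesssim n^{3\epsilon}\sqrt{|S|/n}$. Hence
$$\|(\hat S-\Sigma)_{SS}\|\le n^{4\epsilon}\sqrt{|S|/n}\qquad\text{for all }|S|\le m.\tag{10}$$

If $\beta<1/2$, apply (10) to sets of size two, as in Bickel and Levina (2008). Thresholding removes every entry outside the true blocks, so $\|\hat\Sigma-\Sigma\|\le4mn^{4\epsilon-1/2}=o(1)$.

For the exhaustive estimator, put $B=\hat\Sigma-\Sigma$. Every principal submatrix of $B$ of size at most $m$ has norm at most $2n^{4\epsilon}\sqrt{m/n}$. Let $\mathcal P$ and $\mathcal P'$ be the partitions of $\Sigma$ and $\hat\Sigma$, and let a subscript denote restriction to the diagonal blocks of a partition. Inclusion–exclusion gives
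$$B=B_{\mathcal P}+B_{\mathcal P'}-B_{\mathcal P\wedge\mathcal P'},$$
where $\mathcal P\wedge\mathcal P'$ is the common refinement. Thus
$$\|\hat\Sigma-\Sigma\|\le6n^{4\epsilon-(1-\beta)/2}=o\big(n^{-(1-\beta)/4}\big).\tag{11}$$

**Step 4: Conclusion.** If $\theta$ is known, operator norm consistency gives $\mathsf{snr}(\hat\Sigma^{-1}\theta)=(1-o(1))\mathsf{SNR}_{\sf full}$.

Otherwise, condition on the pilots. The remaining $(1-o(1))n$ whitened points have covariance $I+o(1)$ in operator norm, and their center has squared norm $(1+o(1))\theta^\top\Sigma^{-1}\theta$. By Lemma B.1, the returned direction has $\mathsf{snr}\ge(1-o(1))\mathsf{SNR}_{\sf wh}$. Now (8) proves part 2 of Theorem 3.2.

For $\Theta^{\sf fac}$, take $\kappa=2$ and replace whitening by projection onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $1+\frac12n^{-(1-\beta)/4}$. By (11), Weyl's inequality and the Davis–Kahan theorem, this subspace has dimension $L$ and retains a $1-o(1)$ fraction of $\|\theta\|^2$. The condition $\mathsf{SNR}\ge s$ implies $\|\theta\|^4\ge p/n$. The projected mixture therefore has squared signal-to-noise ratio at least
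$$c\min\{\|\theta\|^2,\ n\|\theta\|^4/L\}\ge c\sqrt{p/n}.$$
Lemma B.1 and (8) give risk at most $\exp(-n^c)$. This completes the proof of Theorem 4.4. ∎
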